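# The Price of Control Limits in Living-Donor Liver Transplantation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alagoz, Maillart, Schaefer, and Roberts (2004) gave three conditions under which a control-limit policy optimally times a living-donor liver transplant. We determine how much such policies can lose when only the first condition, an increasing failure rate (IFR) transition matrix, is kept. As in their finite-state model, rewards are nonincreasing in severity and posttransplant rewards are nonnegative. Never transplanting counts as a control limit. Let $\Delta$ be the range of the posttransplant reward over the living states, and let $\rho$ be the largest discounted probability that a patient ever becomes healthier than she is now. For any initial distribution, the best control limit loses at most $\Delta/[4(1-\rho)]$ if $\rho\le 1/2$, and at most $\rho\Delta$ if $\rho\ge 1/2$. Some single control limit loses at most $\Delta/(2-\rho)$ in every state. Two-state examples attain both bounds. If health never improves, the best control limit for a given initial state earns at least four-fifths of the optimal reward, and this fraction is exact. A refinement bounds the loss in terms of the total violation of the original reward condition and contains the original control-limit theorem.

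*Key words:* medical decision making; optimal stopping; control-limit policy; increasing failure rate; worst-case analysis; liver transplantation

## 1. Introduction

A patient who has a living liver donor can choose when to have surgery. Delay adds pretransplant life, but it risks death or a decline that makes the transplant less valuable. The simplest advice to give such a patient is a *control limit*: have the operation once a severity score reaches a stated level.

Alagoz et al. (2004) model this decision as a Markov decision process (MDP). Their main theorem shows that a control limit is optimal if the transition matrix has increasing failure rate (IFR) and two further conditions hold. One concerns transitions among the living states. The other limits the relative drop in posttransplant reward between adjacent states to the discounted rise in *one-period* mortality, which is a strong demand when a period is a day. None of their 840 clinical instances satisfied all of the conditions, although a control limit was optimal in each. The theorem says nothing about the quality of control limits once a condition fails.

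This study supplies a guarantee that needs neither of the two further conditions, and constructs examples showing that it cannot be improved. We keep IFR and monotone rewards. The worst-case loss then depends on only two quantities: the range of the posttransplant reward and the probability of recovery. It does not grow with the number of states or with the horizon.

The difficulty is that the optimal policy may alternate many times between waiting and transplanting as health worsens. A low limit operates on patients who have jumped to states where waiting is better. A high limit passes over patients who should have surgery now. These errors can occur at many severity levels and can interact through recoveries. We show that they are nevertheless no worse than in a model with two living states.

Control-limit theorems for deteriorating systems go back to Derman (1963). Later transplantation models add cadaveric offers (Alagoz et al. 2007), ambiguous transition probabilities (Kaufman et al. 2017), and incompatible kidneys (Ren et al. 2022). The last of these still uses versions of both additional conditions. For general stopping problems, Oh and Özer (2016), Christensen and Irle (2017), and Christensen and Sohr (2020) give sufficient conditions for a threshold to be exactly optimal. Grand-Clément et al. (2020) exhibit a nonthreshold optimum in a model of intensive care transfers. Garcia et al. (2024) compute optimal monotone treatment policies, observe that they depend on the initial distribution, and call the resulting loss the price of interpretability. We know of no earlier sharp worst-case bound on this loss for IFR stopping problems.

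In form, our results resemble prophet inequalities, particularly the additive bound of one-quarter of the range due to Hill and Kertz (1981). That bound compares an optimal stopper with a clairvoyant for independent rewards, whereas ours compares a control limit with an optimal stopper on a Markov chain. Our proofs borrow three ideas: attention to record states, as in the ladder reduction of Christensen and Irle (2017); differentiation with respect to a stopping reward, as in Whittle (1980); and the transfer of reward between stopping and waiting by a potential function (Ng et al. 1999).

Section 2 describes the model, and §3 states the results. Section 4 evaluates the bounds and works through an extremal example. Section 5 discusses limitations and open questions. All proofs are in the appendix.

## 2. Model Formulation

We use the model of Alagoz et al. (2004), with the following notation.

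$S=\{1,\dots,H+1\}$: Health states in order of increasing severity. States $1,\dots,H$ are the *living* states. State $H+1$ is death, which is absorbing and earns no reward.

$P(k\mid h)$: Probability of moving from $h$ to $k$ during one period of waiting. We write $d_h=P(H+1\mid h)$.

$r(h,W)$: Reward for waiting one period in state $h$.

$r(h,T)$: Total posttransplant reward in state $h$. A transplant ends the process.

$\lambda\in(0,1]$: Discount factor. If $\lambda=1$, we require that a patient who always waits eventually dies with probability one.

$V(h)$: Optimal expected total discounted reward. It satisfies $V(H+1)=0$ and

$$V(h)=\max\Big\{r(h,T),\; r(h,W)+\lambda\sum_{k\in S}P(k\mid h)V(k)\Big\},\qquad h\le H. \tag{1}$$

$V_j(h)$: Expected total discounted reward of control limit $j\in S$, which transplants in exactly the living states $h\ge j$. The limit $j=H+1$ never transplants.

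$V(\alpha)$, $V_j(\alpha)$: Averages of these values under an initial distribution $\alpha$.

## 3. Structural Properties

Except in Theorem 4, we make the two monotonicity assumptions of the original model.

**Assumption 1 (As1).** $r(1,T)\ge\dots\ge r(H,T)\ge0$.

**Assumption 2 (As2).** $r(1,W)\ge\dots\ge r(H,W)$.

Waiting rewards may be negative.

**Definition 1.** The matrix $P$ is *IFR* if $\sum_{k\ge i}P(k\mid h)$ is nondecreasing in $h$ for every $i\in S$.

Alagoz et al. (2004, Theorem 3) prove that a control limit is optimal if $P$ is IFR and, for $h=1,\dots,H-1$,

$$\sum_{k=i}^{H}P(k\mid h)\le\sum_{k=i}^{H}P(k\mid h+1),\qquad i=h+1,\dots,H, \tag{2}$$

$$r(h,T)-r(h+1,T)\le\lambda(d_{h+1}-d_h)\,r(h,T). \tag{3}$$

We drop (2) and (3) and describe an instance by two numbers.

**Definition 2.** The *spread* is $\Delta=r(1,T)-r(H,T)$. The *recovery probability* is

$$\rho=\max_{h\le H}\;\mathbb E_h\big[\lambda^{\sigma_h}\mathbf 1\{\sigma_h<\infty\}\big],$$

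where $\sigma_h$ is the first time that a patient who starts in $h$ and always waits is in a state below $h$.

Thus $0\le\rho\le\lambda$, and $\rho=0$ exactly when $P$ is upper triangular. Define

$$c(\rho)=\max_{0\le p\le1}(1-p)\big(\rho+(1-\rho)p\big)=\begin{cases}\dfrac1{4(1-\rho)}, & \rho\le\tfrac12,\\[2mm] \rho, & \rho\ge\tfrac12.\end{cases} \tag{4}$$

A loss of at most $\Delta$ is easy to obtain. Take as the limit the first state in which transplanting is optimal, and use the monotonicity of $V$. Theorems 1 and 2, our main results, find the exact coefficient of $\Delta$.

**Theorem 1.** *Let $P$ be IFR, and let As1 and As2 hold.*

(a) *For every initial distribution $\alpha$,*

$$V(\alpha)-\max_{j\in S}V_j(\alpha)\le c(\rho)\,\Delta. \tag{5}$$

*Moreover, there is one probability distribution $\mu$ on $S$ such that $V(h)-\sum_j\mu_jV_j(h)\le c(\rho)\Delta$ for all $h$.*

(b) *For a single deterministic limit used in all initial states,*

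$$\min_{j\in S}\,\max_{h\in S}\,\big[V(h)-V_j(h)\big]\le\frac{\Delta}{2-\rho}. \tag{6}$$

Part (a) applies when the limit is chosen for one patient or for a known cohort. Part (b) applies when one published limit must serve every patient.

**Theorem 2.** *Let $\lambda\in(0,1]$, and let $\rho\in[0,1)$ satisfy $\rho\le\lambda$. For each of (5) and (6), there is an instance with these values of $\lambda$ and $\rho$ and with $\Delta>0$ in which equality holds, for a suitable $\alpha$ in the case of (5). These instances have $H=2$ and $r(h,W)=1$, and they satisfy As1, As2, IFR, and (2).*

Restoring Condition (2) therefore does not improve either bound. Nor does measuring pretransplant reward in unadjusted life days. We next consider relative loss.

**Theorem 3.** *Let $P$ be IFR, and let As1 and As2 hold.*

(a) *If $r(1,T)>0$ and $\delta=\Delta/r(1,T)$, then*

$$\max_jV_j(1)\ge\frac{V(1)}{1+c(\rho)\,\delta}. \tag{7}$$

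*For every $\rho\in[0,1)$ and $\delta\in(0,1)$, equality holds in an instance with $H=3$, $\lambda=1$, and $r(h,W)=1$ that also satisfies (2).*

(b) *If $P$ is upper triangular, then $\max_jV_j(h)\ge\frac45V(h)$ for every $h$. The constant $4/5$ is attained.*

When $\rho>0$, no positive fraction depending only on $\rho$ can be guaranteed from every initial state. A very sick patient may gain a great deal by waiting to recover, and no control limit lets her wait now and have the transplant when she is healthier. The appendix gives an example.

The spread can be positive even when (2) and (3) hold. The next theorem removes from $\Delta$ the part of the decline in reward that is compatible with a control limit. Call a function $e$ on the living states *admissible* if it is nonnegative and nonincreasing and if, with $f(h)=r(h,T)-e(h)$, the function

$$\tilde w(h)=r(h,W)+\lambda\sum_{k\le H}P(k\mid h)f(k)-f(h) \tag{8}$$

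is nonincreasing on the living states. Let $\Delta^*$ be the minimum of $e(1)-e(H)$ over admissible $e$. This is a linear program in $H$ variables.

**Theorem 4.** *Let $P$ be IFR, and let the rewards be arbitrary. Then an admissible function exists, and both parts of Theorem 1 hold with $\Delta^*$ in place of $\Delta$. Under As1 and As2, $\Delta^*\le\Delta$.*

To relate $\Delta^*$ to the original conditions, let

$$\eta_h=\max\big\{0,\;r(h,T)-r(h+1,T)-\lambda(d_{h+1}-d_h)r(h,T)\big\},\qquad \eta=\sum_{h<H}\eta_h .$$

Thus $\eta$ is the total violation of (3).

**Corollary 5.** *Let As1, As2, IFR, and (2) hold. If $\eta=0$, then $\Delta^*=0$. If $\lambda(d_H-d_1)<1$, then for every $\alpha$,*

$$V(\alpha)-\max_jV_j(\alpha)\le c(\rho)\Delta^*\le\frac{c(\rho)\,\eta}{1-\lambda(d_H-d_1)}. \tag{9}$$

*The instances that attain (5) in Theorem 2 give equality throughout (9).*

By Theorem 4, the case $\eta=0$ yields one control limit that is optimal in every state. This is the theorem of Alagoz et al. (2004).

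Those authors assess their instances by the *largest single* violation of each condition. Our last result shows that small values of these measures do not by themselves ensure a small relative loss. For IFR and (2), a violation is the amount by which an inequality between adjacent rows fails. For (3), it is $\eta_h/r(h,T)$.

**Theorem 6.** *Let $\varepsilon>0$.*

(a) *For every $\rho\in[0,1)$ and $\delta\in(0,1)$, equality holds in (7) in an instance that satisfies As1, As2, IFR, and (2), and in which every violation of (3) is at most $\varepsilon$.*

(b) *There is an upper triangular instance satisfying As1 and As2, with $\Delta=0$ and with every violation of IFR, (2), and (3) at most $\varepsilon$, such that $\max_jV_j(1)\le(\frac12+\varepsilon)V(1)$.*

Part (b) also shows that IFR cannot be dropped from Theorems 1 and 3.

## 4. Numerical Examples

### 4.1. Size of the Guarantees

Table 1 evaluates the bounds. Applying them requires only two posttransplant rewards and $\rho$, which is found by solving $H-1$ systems of linear equations.

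**Table 1. Exact Worst Cases Under IFR, As1, and As2**

| $\rho$ | Loss$/\Delta$, limit chosen for $\alpha$ | Loss$/\Delta$, one limit for all states | Infimum of $\max_jV_j(1)/V(1)$ |
|---|---|---|---|
| $0$ | $1/4$ | $1/2$ | $4/5$ |
| $1/4$ | $1/3$ | $4/7$ | $3/4$ |
| $1/2$ | $1/2$ | $2/3$ | $2/3$ |
| $3/4$ | $3/4$ | $4/5$ | $4/7$ |
| $\to1$ | $1$ | $1$ | $1/2$ |

As a hypothetical illustration, suppose that posttransplant life expectancy falls from 12 years in the healthiest state to 10 years in the sickest, and that the disease is IFR and never improves. The best control limit then loses at most six months. From the healthiest state it earns at least 96% of the optimum.

### 4.2. An Extremal Instance

Let $H=3$, $\lambda=1$, $r(\cdot,W)=(1,1,1)$, $r(\cdot,T)=(4,4,0)$, and

$$P=\begin{pmatrix}1/2&1/4&1/4&0\\0&0&1/2&1/2\\0&0&1/2&1/2\\0&0&0&1\end{pmatrix}.$$

This matrix is upper triangular and IFR, and it satisfies (2). Table 2 lists the value of each control limit. The last row solves (1).

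**Table 2. Policy Values in the Extremal Instance**

| Policy | State 1 | State 2 | State 3 |
|---|---|---|---|
| Limit 1 | 4 | 4 | 0 |
| Limit 2 | 4 | 4 | 0 |
| Limit 3 | 5/2 | 1 | 0 |
| Limit 4 (never) | 4 | 2 | 2 |
| Optimal (transplant only in state 2) | 5 | 4 | 2 |

The patient is too well for surgery in state 1 and too sick in state 3. From state 1, the best limit loses $1=\Delta/4$ and earns $4/5$ of the optimum. Every limit loses at least $2=\Delta/2$ in some state. This one instance therefore attains all three entries in the first row of Table 1.

## 5. Summary and Future Work

We have found the exact worst-case loss of control-limit policies in the living-donor model with IFR transitions and monotone rewards, as a function of the spread and the recovery probability. A refinement of the bound vanishes under the conditions of Alagoz et al. (2004).

The results have three limitations. They concern the worst case, and we have not evaluated them on clinical data. They require IFR to hold exactly, which an estimated matrix may not. Finally, $\rho$ counts every improvement, however small, so it can be close to one for a score that fluctuates daily. In that case the coefficient is close to one, and any substantial gain over the simple bound $\Delta$ must come from Theorem 4.

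Two questions remain open. One is whether a sharp bound can weight recoveries by their size. The other is the exact loss of policies that may transplant on a prescribed number of severity intervals.

## Appendix

Write $g(h)=r(h,T)$ and $w(h)=r(h,W)$, with $g(H+1)=w(H+1)=0$, and let $\kappa=1-\rho$. We write $a\wedge b$ for $\min\{a,b\}$ and $|\cdot|$ for Lebesgue measure.

We treat discounting as additional mortality. Let $(X_t)$ be the chain with transition probabilities

$$\tilde P(k\mid h)=\lambda P(k\mid h)+(1-\lambda)\mathbf 1\{k=H+1\}.$$

All probabilities below refer to this chain. It is IFR whenever $P$ is, its time to death has finite mean, and

$$\rho=\max_{h\le H}\mathbb P_h(X_t<h\text{ for some }t).$$

Stopping times are taken to be at most the time of death, so optional stopping applies to every supermartingale with bounded increments.

Let $C_t=\sum_{s<t}w(X_s)$, $\tau_j=\min\{t:X_t\ge j\}$, and $Z_j=X_{\tau_j}$. Then

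$$V(h)=\sup_\tau\mathbb E_h[C_\tau+g(X_\tau)],\qquad V_j(h)=\mathbb E_h[C_{\tau_j}+g(Z_j)].$$

On every path,

$$Z_j\le Z_{j'}\quad\text{whenever }j\le j'. \tag{A1}$$

Indeed, either $Z_j\ge j'$ and the two times coincide, or $Z_j<j'\le Z_{j'}$.

Lemmas 1–4 assume IFR, As1, and As2. They concern an auxiliary problem in which a transplant earns the *lowest* posttransplant reward seen so far, capped at a level $z$. Let $G_t=\min_{s\le t}g(X_s)$. For $z\in[0,g(1)]$, define

$$\Phi(z,h)=\sup_\tau\mathbb E_h[C_\tau+z\wedge G_\tau],\qquad U(h)=\Phi(g(1),h),\qquad D(z,h)=\Phi(z,h)-z\wedge g(h).$$

These definitions give $D\ge0$, $\Phi(z,H+1)=0$, and $\Phi(z,h)=U(h)$ for $z\ge g(h)$.

The pair $(z\wedge G_t,X_t)$ is a finite absorbing Markov chain. Its optimality equation (Puterman 1994) is

$$\Phi(z,h)=\max\Big\{z',\;w(h)+\sum_k\tilde P(k\mid h)\Phi(z',k)\Big\},\qquad z'=z\wedge g(h). \tag{A2}$$

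Consequently,

$$C_t+\Phi(z\wedge G_t,X_t) \tag{A3}$$

is a supermartingale. Its conditional drift is zero at every time at which $D(z\wedge G_t,X_t)>0$.

**Lemma 1.** (a) *$\Phi(z,h)$ is nonincreasing in $h\in S$.*

(b) *$\Phi(z,h)$ is nondecreasing and 1-Lipschitz in $z$, and $D(z,h)$ is nonincreasing in $z$.*

**Proof of Lemma 1.** (a) Let $\Phi_n$ be the value when $\tau\le n$. Then $\Phi_0(z,h)=z\wedge g(h)$, the function $\Phi_{n+1}$ is obtained from $\Phi_n$ by the right side of (A2), and $\Phi_n\to\Phi$ by dominated convergence. Each $\Phi_n$ is nonnegative, zero at $H+1$, and nondecreasing in $z$.

The function $\Phi_0$ is nonincreasing in $h$. Suppose that $\Phi_n$ is, and let $h<H$. Passing from $h$ to $h+1$ weakly lowers $z'$ and $w$, and it makes the next state stochastically larger. Hence neither term in (A2) increases. Also $\Phi_{n+1}(z,H)\ge0=\Phi_{n+1}(z,H+1)$. This completes the induction.

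(b) For each $\tau$, the payoff is nondecreasing and 1-Lipschitz in $z$, so $\Phi$ is too. Thus $D(z,h)$ is nonincreasing for $z\le g(h)$. It is constant for $z\ge g(h)$. □

Each cap $z$ determines a control limit and an entry state,

$$j(z)=\min\{h\in S:D(z,h)=0\},\qquad Y_z=Z_{j(z)}.$$

By Lemma 1(b), $j(z)$ is nonincreasing in $z$. By Lemma 1(a),

$$\Phi(z,k)\le\Phi(z,j(z))\le z\qquad\text{for }k\ge j(z). \tag{A4}$$

Let $z_0=g(H)$ and $I=(z_0,g(1)]$, so that $|I|=\Delta$. Define

$$\pi_h(z)=\mathbb P_h\big(g(Y_z)\ge z\big),\qquad A=\{z\in I:g(j(z))\ge z\},\qquad B=I\setminus A .$$

The sets $A$ and $B$ are finite unions of intervals and do not depend on the initial state. Because $Y_z\ge j(z)$, every $\pi_h$ vanishes on $B$.

**Lemma 2.** *For all $h\in S$ and $z_0\le y\le z\le g(1)$,*

$$\Phi(z,h)=\mathbb E_h\big[C_{\tau_{j(z)}}+\Phi(z,Y_z)\big], \tag{A5}$$

$$\Phi(z,h)-\Phi(y,h)=\int_{A\cap(y,z]}\pi_h(u)\,du. \tag{A6}$$

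**Proof of Lemma 2.** For $t<\tau_{j(z)}$ we have $X_t<j(z)$, so $D(z\wedge G_t,X_t)\ge D(z,X_t)>0$. Thus (A3), stopped at $\tau_{j(z)}$, is a martingale. At that time the patient is in her worst state so far, so $G_{\tau_{j(z)}}=g(Y_z)$. Since $\Phi(z\wedge g(k),k)=\Phi(z,k)$, this proves (A5).

After removing finitely many points, split $I$ into open intervals on which $j(z)$ is constant and which contain no value of $g$. Fix one such interval and a state $k\ge j(z)$. If $g(k)\ge z$, then (A4) and $D\ge0$ give $\Phi(z,k)=z$. If $g(k)<z$, then $\Phi(z,k)=U(k)$, which does not depend on $z$.

By (A5), $\Phi(\cdot,h)$ therefore has slope $\pi_h(z)$ on the interval. Because $\Phi$ is continuous in $z$ and $\pi_h$ vanishes on $B$, (A6) follows. □

The next lemma compares control limits with the auxiliary problem.

**Lemma 3.** *For all $h\in S$ and $z\in[z_0,g(1)]$,*

$$U(h)-V_{j(z)}(h)\le\int_A\mathbf 1\{y>z\}\,\pi_h(y)\,dy+\int_B\mathbf 1\{y<z\}\,\mathbb P_h\big(g(Y_z)<y\big)\,dy .$$

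**Proof of Lemma 3.** By (A6), the first integral equals $U(h)-\Phi(z,h)$. By (A5),

$$\Phi(z,h)\le V_{j(z)}(h)+\mathbb E_h\,D(z,Y_z).$$

It therefore suffices to show that

$$D(z,k)\le\big|\{y\in B:g(k)<y<z\}\big|\qquad\text{for }k\ge j(z). \tag{A7}$$

If $k=H+1$, then $D(z,k)=0$. The same is true by (A4) if $g(k)\ge z$.

Otherwise $D(z,k)=U(k)-g(k)$, and (A4) gives $z_0\le g(k)\le U(k)\le z$. Let $y\in(g(k),U(k))$, and suppose that $y\in A$. Then $g(j(y))\ge y>g(k)$, so $j(y)<k$. Lemma 1(a) now gives

$$y=\Phi(y,j(y))\ge\Phi(y,k)=U(k)>y,$$

a contradiction. Hence $(g(k),U(k))\subseteq B$, which proves (A7). □

We now compare the auxiliary problem with the original one.

**Lemma 4.** *For all $h\in S$,*

$$V(h)-U(h)\le\rho\int_A\big(1-\pi_h(y)\big)\,dy .$$

**Proof of Lemma 4.** For a living state $k$ and $z\in[z_0,g(k)]$, (A6) gives

$$g(k)\le\Phi(g(k),k)\le\Phi(z,k)+\big|A\cap(z,g(k)]\big| .$$

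Fix a stopping time $\tau$. Apply this inequality at $k=X_\tau$ twice, once with $z=G_\tau$ and weight $\kappa$, and once with $z=z_0$ and weight $\rho$. The result is

$$\begin{aligned}g(X_\tau)\le{}&\kappa\,\Phi(G_\tau,X_\tau)+\rho\,\Phi(z_0,X_\tau)\\&+\int_A\Big[\kappa\,\mathbf 1\{G_\tau<y\le g(X_\tau)\}+\rho\,\mathbf 1\{y\le g(X_\tau)\}\Big]dy .\end{aligned} \tag{A8}$$

This also holds when $X_\tau=H+1$, because both sides are then zero.

Apply optional stopping to (A3) with $z=g(1)$ and with $z=z_0$. In the second case, $z_0\wedge G_t=z_0$ until death. Using (A6), we obtain

$$\begin{aligned}\mathbb E_h[C_\tau+\Phi(G_\tau,X_\tau)]&\le U(h),\\ \mathbb E_h[C_\tau+\Phi(z_0,X_\tau)]&\le\Phi(z_0,h)=U(h)-\int_A\pi_h(y)\,dy .\end{aligned} \tag{A9}$$

It remains to bound the integrand in (A8). Fix $y\in A$, and let

$$a=\mathbb P_h(G_\tau<y),\qquad a'=\mathbb P_h\big(G_\tau<y\le g(X_\tau)\big).$$

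Let $\nu$ be the first time at which $g(X_t)<y$. The event $\{G_\tau<y\}$ equals $\{\nu\le\tau\}$ and is determined at time $\nu$. On this event, $g(X_\tau)\ge y$ requires a later visit to a state below $X_\nu$. The strong Markov property gives $a'\le\rho a$.

Also $\mathbb P_h(y\le g(X_\tau))=a'+1-a$. The expected integrand is therefore

$$\kappa a'+\rho(a'+1-a)=a'+\rho(1-a)\le\rho .$$

Combining this with (A8) and (A9) yields

$$\mathbb E_h[C_\tau+g(X_\tau)]\le U(h)-\rho\int_A\pi_h(y)\,dy+\rho|A| .$$

Taking the supremum over $\tau$ completes the proof. □

**Proof of Theorem 1.** Fix $\alpha$, and let $\pi=\sum_h\alpha_h\pi_h$. Adding Lemmas 3 and 4 gives, for every $z\in[z_0,g(1)]$,

$$\begin{aligned}V(\alpha)-V_{j(z)}(\alpha)\le{}&\int_A\big[\mathbf 1\{y>z\}\pi(y)+\rho(1-\pi(y))\big]dy\\&+\int_B\mathbf 1\{y<z\}\,\mathbb P_\alpha\big(g(Y_z)<y\big)\,dy .\end{aligned} \tag{A10}$$

(a) We choose the cap at random. Let $\xi$ be uniform on $[0,1]$ and independent of the chain, and let

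$$\zeta=\sup\{z\in I:\rho+\kappa\pi(z)>\xi\},$$

with $\zeta=z_0$ if the set is empty. Both $\pi$ and $\zeta$ take finitely many values. We set $z=\zeta$ in (A10) and show that each integrand has expectation at most $c(\rho)$.

First let $y\in A$. The event $\zeta<y$ requires $\xi\ge\rho+\kappa\pi(y)$, which has probability $\kappa(1-\pi(y))$. The expected integrand is thus at most

$$\big(1-\pi(y)\big)\big(\kappa\pi(y)+\rho\big)\le c(\rho).$$

Now let $y\in B$, and choose $u\in[y,g(1)]$ to maximize $\pi$ on that interval. If $\zeta>y$, then some $z>y$ satisfies $\rho+\kappa\pi(z)>\xi$. It follows that $\rho+\kappa\pi(u)>\xi$, and hence that $\zeta\ge u$. In particular, the event $\zeta>y$ has probability at most $\rho+\kappa\pi(u)$.

For each fixed $z\ge u$ we have $j(z)\le j(u)$, so $Y_z\le Y_u$ by (A1). Since $y\le u$,

$$\mathbb P_\alpha\big(g(Y_z)<y\big)\le\mathbb P_\alpha\big(g(Y_u)<u\big)=1-\pi(u).$$

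The expected integrand is therefore at most $(\rho+\kappa\pi(u))(1-\pi(u))\le c(\rho)$.

Integrating over $y$ shows that the random limit $j(\zeta)$ has expected loss at most $c(\rho)(|A|+|B|)=c(\rho)\Delta$. Some realization does at least as well, which proves (5). Because (5) holds for every $\alpha$, the minimax theorem for the finite matrix $[V(h)-V_j(h)]$ supplies $\mu$.

(b) By (A10), the limit $j(g(1))$ loses at most $\rho|A|+|B|$ from every state, and the limit $j(z_0)$ loses at most $|A|$ from every state. The smaller of these two numbers is at most their weighted average

$$\frac{(\rho|A|+|B|)+\kappa|A|}{1+\kappa}=\frac{\Delta}{2-\rho}. \qquad\square$$

For the examples, let $N=V_{H+1}$ be the value of never transplanting. By the strong Markov property,

$$\mathbb E_h[C_\tau+g(X_\tau)]=N(h)+\mathbb E_h[(g-N)(X_\tau)].$$

We call the last term the *gain* of $\tau$. Let $s^*=\min\{1,1/(2\kappa)\}$. Substituting $p=1-s$ in (4) shows that $c(\rho)=s^*(1-\kappa s^*)$.

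**Proof of Theorem 2.** Choose $\gamma\in[\rho,\lambda]$ with $\gamma<1$, and let $q=\rho(1-\gamma)/\kappa$. Then $\gamma-q=(\gamma-\rho)/\kappa\ge0$. For $h=1,2$, set

$$P(1\mid h)=\frac q\lambda,\qquad P(2\mid h)=\frac{\gamma-q}{\lambda},\qquad P(3\mid h)=1-\frac\gamma\lambda,\qquad w(h)=1 .$$

The two living rows coincide, so IFR and (2) hold. The recovery probability is $q/(1-\gamma+q)=\rho$, and $N(1)=N(2)=b$, where $b=1/(1-\gamma)\ge1$.

For $s\in(0,1]$, let $g(1)=b+s$ and $g(2)=b+s-1$, so that $\Delta=1$. The gains from states 1 and 2 are as follows:

- Transplanting only in state 1 has gains $(s,\rho s)$.
- Limit 1 has gains $(s,s-1)$.
- Limits 2 and 3 have nonpositive gains.

Hence limit 1 loses at least $(0,1-\kappa s)$, and the other limits lose at least $(s,\rho s)$.

With $s=s^*$ and $\alpha=(1-s,s)$, every limit loses at least $s(1-\kappa s)=c(\rho)$. With $s=1/(2-\rho)$ we have $1-\kappa s=s$, so every limit loses at least $1/(2-\rho)$ in some state. Theorem 1 gives the reverse inequalities. □

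If we keep this matrix with $\rho>0$, set $g(2)=0$, and let $g(1)\to\infty$, then $V_j(2)\le b$ for every $j$, while $V(2)\ge b+\rho(g(1)-b)\to\infty$. This is the example mentioned after Theorem 3.

**Proof of Theorem 3.** Because $\max_jV_j(1)\ge V_1(1)=g(1)$, inequality (5) gives

$$V(1)\le\max_jV_j(1)+c(\rho)\delta\,g(1)\le\big(1+c(\rho)\delta\big)\max_jV_j(1).$$

If $P$ is upper triangular, apply (5) to the IFR chain on $\{h,\dots,H+1\}$. The loss from $h$ is at most $g(h)/4\le\max_jV_j(h)/4$, which proves the inequality in (b).

For sharpness, let $\lambda=1$, $w=1$, and $s=s^*$, and take $\delta\in(0,1]$ with $s\delta<1$. For large $R$, put

$$b=(1-s\delta)R,\qquad\gamma=1-\frac1b,\qquad q=\frac{\rho(1-\gamma)}{\kappa},\qquad\theta=\frac1{s\delta R}.$$

Let $g=(R,\,R,\,(1-\delta)R)$ and

$$P=\begin{pmatrix}1-\theta&\theta(1-s)&\theta s&0\\0&q&\gamma-q&1-\gamma\\0&q&\gamma-q&1-\gamma\\0&0&0&1\end{pmatrix}. \tag{A11}$$

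As $R\to\infty$, we have $\theta\to0$, $q\to0$, and $\gamma\to1$. For large $R$, therefore, $P$ is a stochastic matrix with $\theta\le\gamma-q$, which implies IFR and (2). Its recovery probability is $\rho$.

Here $N=(R,b,b)$, so $g-N=\delta R\,(0,\,s,\,s-1)$. From state 1, limits 1 and 4 have zero gain, and limit 3 has nonpositive gain. Limit 2 has gain $\delta R\,[(1-s)s+s(s-1)]=0$. Thus $\max_jV_j(1)=R$.

Transplanting only in state 2 has gain $(1-s+s\rho)\,s\delta R=c(\rho)\delta R$, so equality holds in (7). The choice $\rho=0$, $\delta=1$, $R=4$ is the instance of §4.2, whose ratio is $4/5$. □

**Proof of Theorem 4.** Let $Q$ be the restriction of $\lambda P$ to the living states. By IFR, $Q$ maps nonnegative nonincreasing vectors to vectors of the same kind. Choose such a vector $u$ that decreases steeply enough for $w+Qg-g+u$ to be nonincreasing. Then $e=\sum_{n\ge0}Q^nu$ is nonnegative and nonincreasing, and $e-Qe=u$. Its function $\tilde w$ is $w+Qg-g+u$, so $e$ is admissible. The linear program is thus feasible and bounded below by zero, so its minimum is attained.

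Now take any admissible $e$, and set $e$, $f$, and $\tilde w$ to zero at $H+1$. The process $f(X_t)+\sum_{s<t}(w-\tilde w)(X_s)$ is a martingale. Hence, for every $\tau$,

$$\mathbb E_h[C_\tau+g(X_\tau)]=f(h)+\mathbb E_h\Big[\sum_{t<\tau}\tilde w(X_t)+e(X_\tau)\Big].$$

Every policy therefore has the same loss under the rewards $(\tilde w,e)$ as under $(w,g)$. The rewards $(\tilde w,e)$ satisfy As1 and As2 and have spread $e(1)-e(H)$, so Theorem 1 applies.

Finally, under As1 and As2 the choice $e=g$ is admissible, so $\Delta^*\le\Delta$. □

**Proof of Corollary 5.** Let $\beta_h=\lambda(d_{h+1}-d_h)\ge0$. We first show that (8) is nonincreasing whenever $f$ is nonnegative and nonincreasing and

$$f(h)-f(h+1)\le\beta_hf(h),\qquad h<H. \tag{A12}$$

With $f(H+1)=0$, summation by parts gives

$$Qf(h)-Qf(h+1)=\lambda\sum_{k=1}^H\big[f(k)-f(k+1)\big]\sum_{i=k+1}^{H+1}\big[P(i\mid h+1)-P(i\mid h)\big].$$

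Each inner sum is nonnegative by IFR. For $k\ge h$, it is at least $d_{h+1}-d_h$ by (2). The right side is thus at least $\beta_hf(h)$, and the claim follows from (A12) and As2.

If $\eta=0$, then $f=g$ satisfies (A12), so $e=0$ is admissible and $\Delta^*=0$.

Now suppose that $\sum_h\beta_h=\lambda(d_H-d_1)<1$. Define $f(H)=g(H)$ and

$$f(h)=\min\Big\{f(h+1)+g(h)-g(h+1),\;\frac{f(h+1)}{1-\beta_h}\Big\},\qquad h<H .$$

Then $f$ is nonnegative, nonincreasing, and satisfies (A12). The function $e=g-f$ has $e(H)=0$ and

$$e(h)=\max\Big\{e(h+1),\;\frac{(1-\beta_h)g(h)-g(h+1)+e(h+1)}{1-\beta_h}\Big\}\le\frac{\eta_h+e(h+1)}{1-\beta_h}.$$

Thus $e$ is admissible, and

$$\Delta^*\le e(1)\le\frac{\eta}{\prod_h(1-\beta_h)}\le\frac{\eta}{1-\sum_h\beta_h}.$$

Theorem 4 now gives (9). The instances of Theorem 2 have $d_1=d_2$ and $\eta=\Delta$, so those that attain (5) give equality throughout. □

**Proof of Theorem 6.** (a) In (A11), insert $n-1$ states between states 2 and 3. Give each the same transition row as state 2, and let no transition enter them. Let the posttransplant reward fall geometrically from $R$ to $(1-\delta)R$ over the resulting $n$ steps.

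IFR and (2) still hold, and $\rho$ and $\delta$ are unchanged. The new states cannot be reached from state 1, so $V(1)$ and $\max_jV_j(1)$ are also unchanged. Every violation of (3) is at most $1-(1-\delta)^{1/n}$, which tends to zero.

(b) Let $H=3$, $\lambda=1$, and $w=1$. Fix an integer $n\ge\max\{2,1/\varepsilon\}$ and a number $0<\theta\le\min\{\varepsilon,1/2\}$. Let $g=n/\theta$ in all living states, and let

$$P=\begin{pmatrix}1-\theta&\theta(1-1/n)&\theta/n&0\\0&1-\theta&0&\theta\\0&0&1-\theta/n^2&\theta/n^2\\0&0&0&1\end{pmatrix}.$$

The only violations of IFR and (3) equal $\theta-\theta/n^2$, and the only violation of (2) equals $\theta/n$.

In units of $1/\theta$, limits 1, 2, 3, and 4 earn $n$, $n+1$, $3-1/n$, and $n+2-1/n$ from state 1. Transplanting only in state 2 earns $1+(n-1)+n=2n$. Hence

$$\frac{\max_jV_j(1)}{V(1)}\le\frac{n+2}{2n}\le\frac12+\varepsilon. \qquad\square$$
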